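# A SHORT PROOF OF EFFICIENCY IN A PARTIAL LINEAR MODEL WITH SYMMETRIC ERRORS AND NO MOMENT CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the model

$$Y=W\beta+\eta(X)+\varepsilon,$$

where the error is independent of the bounded covariates and has an unknown smooth symmetric density with finite Fisher information. Under Lipschitz and nondegeneracy conditions, Bhattacharya and Zhao (1997) showed that a certain estimator of β is asymptotically efficient even if the error has no moments. We give a short, self-contained proof of their theorem, for the same estimator and a wider range of bandwidths. The proof of asymptotic linearity uses no contiguity argument, no uniform convergence theorem for regression smoothers and no leave-one-out score estimator.

## 1. Introduction

Let $Z_i=(W_i,X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $Z=(W,X,Y)$, where

$$Y=W\beta+\eta(X)+\varepsilon. \tag{1}$$

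Here $W$ is real and bounded, $X$ takes values in $[0,1]$, and $\varepsilon$ is independent of $(W,X)$, with density $g$ and distribution function $G$. The target is β. The function η, the density $g$ and the law of the covariates are unknown.

For errors of finite variance, efficient estimators were given by Cuzick (1992) and Schick (1993). Bhattacharya and Zhao (1997), referred to below as BZ, dispensed with moments in their Theorem 6. Their proof first derives the limit law of an initial estimator from a $U$-statistic expansion. It then verifies the hypotheses of a general theorem of Schick (1986), using the almost sure uniform rates of Härdle, Janssen and Serfling (1988), a consistency theorem for kernel scores from Schick (1987), and a leave-one-out argument. Among later treatments, Forrester, Hooper, Peng and Schick (2003) develop general conditions under which sample splitting can be avoided. Yu, Mammen and Park (2011) expand the estimated score directly in an additive version of (1), but they assume a moment of order greater than $5/2$ and draw on the analysis of the score in Bickel (1982).

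Our aim is to prove Theorem 6 of BZ without any of these results. Remark 1 explains how we read its hypotheses and why they imply ours. The argument has three parts.

1. The initial estimator and the two regression smoothers solve monotone equations, so their rates follow from checking signs, as in Huber (1964). For the initial estimator a mean and a variance suffice. The smoothers need to be controlled only at the $n$ design points.
2. The estimated score is uniformly close to a *nonrandom* function that converges to the true score in $L^2(G)$. One inequality therefore controls the estimated influence function both at new observations and at the observations from which it was built.
3. The bias is obtained from a Taylor expansion of one function of one real variable.

Several ingredients are borrowed. The estimator is that of BZ. Discretization of the initial estimator is Le Cam's device, used as in Bickel (1982). Conditioning on one half of the sample follows Schick (1986); see also Chernozhukov et al. (2018). Bounding a kernel estimator and its derivative by a Kolmogorov distance goes back at least to Schuster (1969), and is applied to Fisher information by Cao, Dytso, Fauß, Poor and Feng (2020). The Cauchy–Schwarz step in the Appendix is the classical proof that convolution does not increase Fisher information. Our contribution is to combine these so that nothing further is needed.

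Section 2 gives the conditions and the lower bound. Section 3 treats the initial estimator and Section 4 the influence function. The main theorem is stated and proved in Section 5.

## 2. Regularity conditions and the asymptotic lower bound

Put $q(x)=E(W\mid X=x)$ and $V=W-q(X)$. Let $\varphi=-g'/g$, with $\varphi=0$ where $g=0$. The following conditions on the model are in force throughout.

**Condition A1.** The function η is Lipschitz.

**Condition A2.** The function $q$ is Lipschitz, $X$ has a density $f_0$ that is bounded and bounded away from 0 on $[0,1]$, and $\sigma^2=EV^2>0$.

**Condition A3.** The density $g$ is even, is positive near 0 and has a bounded derivative, and $I=\int\varphi^2g$ is finite and positive.

The estimator involves two functions $K$ and ψ, which are always assumed to satisfy the next two conditions.

**Condition K1.** The function $K$ is a bounded even probability density vanishing outside $[-1,1]$.

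**Condition K2.** The function ψ is bounded, odd and nondecreasing, and $\lambda(s)=E\psi(\varepsilon_1-\varepsilon_2+s)$ has a positive derivative at 0.

For example, $\psi=\arctan$ satisfies K2 for every $g$.

**Remark 1.** Conditions A1, A3 and K1 are those of BZ. They also require $L(u)=E\psi(u-\varepsilon)$ to have a bounded continuous derivative with $EL'(\varepsilon)>0$. This gives K2, since $\lambda(s)=EL(\varepsilon+s)$.

For the covariates, they assume $\inf f_0>0$, $\sigma^2>0$, and a joint density $f(w,x)$ with respect to $\nu_1(dw)\,dx$ that is Lipschitz in $x$ uniformly in $w$. Although $\nu_1$ is introduced there as σ-finite, their Remark 1 and their bias bounds integrate this Lipschitz bound over $w$, which presupposes that $\nu_1$ is finite. We read their hypothesis in that sense. It makes $f_0$ and $qf_0$ Lipschitz, and so implies A2.

Regard $V$ and $\varepsilon$ as functions of $Z$, and define

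$$H(Z)=V\varphi(\varepsilon),\qquad I_*=EH^2(Z)=\sigma^2I.$$

Note that $EH(Z)=0$. The following bound is well known. It serves only to identify $1/I_*$ as the optimal variance.

**Theorem 1.** *If $T_n$ is a regular estimator of β, then the limit law of $n^{1/2}(T_n-\beta)$ is the convolution of $N(0,1/I_*)$ with another probability law.*

**Proof.** Replace $(\beta,\eta)$ by $(\beta+t,\eta-tq)$. This stays within the model because $q$ is Lipschitz, and it shifts $Y$ by $tV$. An absolutely continuous density with finite Fisher information satisfies

$$\int\Big\{\sqrt{g(y-s)}-\sqrt{g(y)}-\tfrac s2\varphi(y)\sqrt{g(y)}\Big\}^2dy=o(s^2)$$

[Lehmann and Romano (2005), Section 12.2]. Take $s=tV$ and average over the covariates. Since $V$ is bounded, the submodel is differentiable in quadratic mean at $t=0$, with score $H$ and information $I_*>0$. For such a one-parameter model the assertion is Hájek's convolution theorem [van der Vaart (1998), Theorem 8.8]. □

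Beyond elementary probability, the rest of the paper uses two classical facts.

- *Bernstein's inequality.* Suppose that independent variables $\xi_j$ satisfy $|\xi_j-E\xi_j|\le B$ and have total variance at most $v$. Then $P\{\sum(\xi_j-E\xi_j)\ge s\}\le\exp\{-s^2/(2v+2Bs/3)\}$ for $s>0$.
- *Kolmogorov's bound.* The empirical distribution function $G_m$ of $m$ independent observations from $G$ satisfies $\|G_m-G\|_\infty=O_p(m^{-1/2})$.

The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line. For $x\in[0,1]$ and $0<h\le1/2$, one of the intervals $[x-h,x]$ and $[x,x+h]$ lies in $[0,1]$. Hence A2 and K1 give

$$ch\le EK\big((X-x)/h\big)\le Ch. \tag{2}$$

## 3. The bandwidth-matched initial estimator

Let $k_{ij}=b_n^{-1}K((X_i-X_j)/b_n)$ and $D_{ij}=W_i-W_j$. The function

$$S_n(\theta)=\frac1{n(n-1)}\sum_{i\ne j}k_{ij}D_{ij}\,\psi(Y_i-Y_j-D_{ij}\theta)$$

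is nonincreasing. The initial estimator $\tilde\beta_n$ is the midpoint of $\sup\{\theta:S_n(\theta)>0\}$ and $\inf\{\theta:S_n(\theta)<0\}$. Here and below, an estimator is set to 0 when its formula is undefined or infinite.

**Theorem 2.** *If $nb_n\to\infty$ and $nb_n^2\to0$, then $\tilde\beta_n-\beta=O_p(n^{-1/2})$.*

**Proof.** Fix $t$ and let $U_n(t)=n^{1/2}S_n(\beta+tn^{-1/2})$. The constants below do not depend on $t$. Where $k_{12}>0$, we have $|\eta(X_1)-\eta(X_2)|\le Cb_n=o(n^{-1/2})$. Since $\lambda(0)=0$ and $Ek_{12}\le C$,

$$
\begin{aligned}
EU_n(t)&=n^{1/2}E\big[k_{12}D_{12}\,\lambda\big(\eta(X_1)-\eta(X_2)-tn^{-1/2}D_{12}\big)\big]\\
&=-t\lambda'(0)E[k_{12}D_{12}^2]+o(1).
\end{aligned}
$$

Conditioning on $(X_1,X_2,W_2)$ and then using (2), we get $E[k_{12}D_{12}^2]\ge E[k_{12}V_1^2]\ge c\sigma^2$.

Summands of $S_n$ with no common index are independent. Counting the pairs with one and with two common indices, and using (2), we obtain

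$$\operatorname{Var}U_n(t)\le CE[k_{12}k_{13}]+Cn^{-1}Ek_{12}^2\le C+C/(nb_n)\le C.$$

For $t>0$, Chebyshev's inequality now gives

$$\liminf_nP\{U_n(-t)>0>U_n(t)\}\ge1-C/t^2.$$

On this event $|\tilde\beta_n-\beta|\le tn^{-1/2}$, by monotonicity. □

## 4. Estimating the efficient influence function

Choose bandwidths $a=a_n$ and $h=h_n$, and put $r=r_n=\{\log n/(nh)\}^{1/2}+h$. Throughout this section we assume

$$a\to0,\qquad n^{1/2}r^2/a^2\to0. \tag{3}$$

Then $r\to0$. From the definition of $r$ we have $nhr^2\ge\log n$ and $r^3\ge(\log n)/n$. Consequently

$$n^{-1/2}=o(r),\qquad nhr\to\infty,\qquad \frac r{a^3}=\Big(\frac{n^{1/2}r^2}{a^2}\Big)^{3/2}\frac1{n^{3/4}r^2}\to0. \tag{4}$$

Let Λ be one of the halves $\Lambda_1=\{1,\dots,\lfloor n/2\rfloor\}$ and $\Lambda_2=\{\lfloor n/2\rfloor+1,\dots,n\}$, and let $m$ be its size. Let θ be a trial value of β, and let $\chi(u)=\max\{-\kappa,\min(u,\kappa)\}$ be Huber's function, with $\kappa>0$ fixed. Define $\hat q(x)$ and $\hat\eta(x)$, respectively, as measurably chosen roots $t$ of

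$$\sum_{j\in\Lambda}K\Big(\frac{X_j-x}h\Big)(W_j-t)=0,\qquad \sum_{j\in\Lambda}K\Big(\frac{X_j-x}h\Big)\chi(Y_j-W_j\theta-t)=0. \tag{5}$$

Let $K_0(u)=e^u/(1+e^u)^2$ and $\ell(t)=a^{-1}K_0(t/a)$. For any distribution function $F$, set

$$g_F(t)=a+\int\ell(t-s)\,dF(s),\qquad \varphi_F=-g_F'/g_F. \tag{6}$$

Let $\hat G$ be the empirical distribution function of the residuals $Y_j-W_j\theta-\hat\eta(X_j)$, $j\in\Lambda$. The estimators of φ, $H$ and $I_*$ are

$$
\begin{aligned}
\hat\varphi(t)&=\tfrac12\{\varphi_{\hat G}(t)-\varphi_{\hat G}(-t)\},\\
\hat H(Z)&=\{W-\hat q(X)\}\,\hat\varphi\big(Y-W\theta-\hat\eta(X)\big),\\
\hat I&=\frac2n\sum_{j\in\Lambda}\hat H^2(Z_j).
\end{aligned} \tag{7}
$$

For the rest of this section, $\theta=\beta+\delta$, where $\delta=\delta_n=O(n^{-1/2})$ is nonrandom.

**Lemma 4.1.** *There is a constant $A$ such that, with $\rho=Ar$, the event*

$$\Omega_n=\big\{|\hat q(X_i)-q(X_i)|\le2\rho\ \text{ and }\ |\hat\eta(X_i)-\eta(X_i)|\le2\rho\ \text{ for all } i\le n\big\}$$

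*has probability tending to 1.*

**Proof.** The constants $c$ and $C$ in this proof do not depend on $A$. Fix $i$ and write $K_j=K((X_j-X_i)/h)$. If $K_j>0$, then both

$$|W_j-q(X_i)-V_j|\quad\text{and}\quad|Y_j-W_j\theta-\eta(X_i)-\varepsilon_j|$$

are at most $C(h+|\delta|)$, which is at most ρ when $A$ and $n$ are large. By the monotonicity of the sums in (5), the inequalities $\hat q(X_i)>q(X_i)+2\rho$ and $\hat\eta(X_i)>\eta(X_i)+2\rho$ each force

$$\sum_{j\in\Lambda}K_j\xi_j\ge0, \tag{8}$$

with $\xi_j=V_j-\rho$ in the first case and $\xi_j=\chi(\varepsilon_j-\rho)$ in the second.

In both cases, for large $n$, we have $|\xi_j|\le C$ and $E(\xi_j\mid X_j)\le-c\rho$. In the second case this follows from A3, because $E\chi(\varepsilon)=0$ and

$$\chi(\varepsilon-\rho)\le\chi(\varepsilon)-\rho\,1\{|\varepsilon|\le\kappa/2\}\qquad\text{when }\rho\le\kappa/2.$$

Given $Z_i$, the terms of (8) with $j\ne i$ are independent and bounded. By (2), their sum has mean at most $-cnh\rho$ and variance at most $Cnh$. The term $j=i$, if present, is bounded, whereas $nh\rho\to\infty$. For large $n$, Bernstein's inequality therefore bounds the probability of (8) by

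$$\exp(-cnh\rho^2)\le n^{-cA^2}.$$

Downward deviations are treated by reversing signs. Choose $A$ so that $cA^2\ge2$, and add the $4n$ bounds. □

The next lemma involves no randomness. Its proof is in the Appendix.

**Lemma 4.2.** (a) *For every distribution function $F$,*

$$|\varphi_F|\le a^{-1},\qquad|\varphi_F'|\le2a^{-2},\qquad\|\varphi_F-\varphi_G\|_\infty\le2a^{-3}\|F-G\|_\infty.$$

(b) *As $a\to0$, $\int(\varphi_G-\varphi)^2g\to0$.*

These two lemmas give what we need about the estimators in (7).

**Theorem 3.** *Under (3), for every nonrandom sequence $\delta=O(n^{-1/2})$,*

$$\hat I=I_*+o_p(1), \tag{9}$$

$$\frac1{n-m}\sum_{i\notin\Lambda}\{\hat H(Z_i)-H(Z_i)\}=-\delta I_*+o_p(n^{-1/2}). \tag{10}$$

**Proof.** *The score.* On $\Omega_n$, each residual is within $Cr$ of the corresponding $\varepsilon_j$. Hence $G_m(t-Cr)\le\hat G(t)\le G_m(t+Cr)$, where $G_m$ is the empirical distribution function of these errors. Since $g$ is bounded, Kolmogorov's bound gives $\|\hat G-G\|_\infty=O_p(r)$. As $\varphi_G$ is odd, Lemma 4.2(a) and (4) yield

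$$\|\hat\varphi-\varphi_G\|_\infty=O_p(r/a^3)=o_p(1). \tag{11}$$

*The fluctuations.* Let $u$ and $v$ be the functions $\hat q-q$ and $\hat\eta-\eta$ clipped to $[-2\rho,2\rho]$, and put

$$\tilde H(Z)=\{V-u(X)\}\,\hat\varphi\big(\varepsilon-\delta W-v(X)\big).$$

On $\Omega_n$, the functions $\tilde H$ and $\hat H$ agree at all $n$ observations. It therefore suffices to prove (9) and (10) with $\tilde H$ in place of $\hat H$.

The function $\tilde H$ depends on the data only through the half Λ. Write $E_\Lambda$ for expectation over an independent $Z$ with that half held fixed. By Lemma 4.2(a), for every value of $Z$,

$$|\tilde H(Z)-H(Z)|\le C\big\{r/a^2+\|\hat\varphi-\varphi_G\|_\infty\big\}+C|\varphi_G(\varepsilon)-\varphi(\varepsilon)|. \tag{12}$$

The first term does not involve $Z$ and is $o_p(1)$. The second is a nonrandom function of $Z$ whose mean square tends to 0, by Lemma 4.2(b). Hence

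$$\frac1m\sum_{j\in\Lambda}(\tilde H-H)^2(Z_j)=o_p(1),\qquad E_\Lambda(\tilde H-H)^2=o_p(1),$$

the former by Markov's inequality. The first relation, the triangle inequality and the law of large numbers for $H^2$ prove (9). The second relation and Chebyshev's inequality, applied conditionally on the half Λ, show that the left side of (10) equals $E_\Lambda\tilde H+o_p(n^{-1/2})$.

*The bias.* Let $M(s)=\int\hat\varphi(t-s)g(t)\,dt$. Then $M(0)=0$, because $\hat\varphi$ is odd and $g$ is even. Differentiation and integration by parts give $M'(s)=\int\hat\varphi(t-s)g'(t)\,dt$. By (11) and Lemma 4.2(b),

$$M'(0)=-\int\hat\varphi\,\varphi\,g=-I+o_p(1).$$

Since $|\hat\varphi'|\le2a^{-2}$ and $\int|g'|\le I^{1/2}$, we also have $|M(s)-sM'(0)|\le I^{1/2}s^2/a^2$.

Now $u$, $v$ and $\delta W$ are uniformly $O(r)$, while $E(V\mid X)=0$ and $E(VW)=\sigma^2$. Integrating first over $\varepsilon$, we find

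$$
\begin{aligned}
E_\Lambda\tilde H&=E_\Lambda\big[\{V-u(X)\}\,M(\delta W+v(X))\big]\\
&=M'(0)\,E_\Lambda\big[\{V-u(X)\}\{\delta W+v(X)\}\big]+O(r^2/a^2)\\
&=M'(0)\{\delta\sigma^2+O(r^2)\}+O(r^2/a^2).
\end{aligned}
$$

By (3), this is $-\delta I_*+o_p(n^{-1/2})$. □

## 5. Efficiency of the estimator of β

For $l=1,2$, write $\hat H_l(\cdot\,;\theta)$ and $\hat I_l(\theta)$ for the quantities in (7) computed from $\Lambda_l$. Let $\bar\beta_n$ be a point of $n^{-1/2}\mathbb Z$ nearest to $\tilde\beta_n$. The estimator of BZ, their formula (27), is $\hat\beta_n=B_n(\bar\beta_n)$, where

$$B_n(\theta)=\theta+\frac1n\sum_{l=1}^2\sum_{i\notin\Lambda_l}\frac{\hat H_l(Z_i;\theta)}{\hat I_l(\theta)}. \tag{13}$$

**Theorem 4.** *Assume A1–A3, K1 and K2. Let $nb_n\to\infty$, $nb_n^2\to0$, $a_n\to0$ and $n^{1/2}a_n^{-2}r_n^2\to0$. Then*

$$\hat\beta_n=\beta+\frac1{nI_*}\sum_{i=1}^nH(Z_i)+o_p(n^{-1/2}).$$

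*In particular, $n^{1/2}(\hat\beta_n-\beta)$ converges in law to $N(0,1/I_*)$, and no regular estimator has a smaller asymptotic variance.*

**Proof.** Put

$$R_n(\theta)=n^{1/2}\Big\{B_n(\theta)-\beta-\frac1{nI_*}\sum_{i=1}^nH(Z_i)\Big\}.$$

First let $\theta=\beta+\delta$ with $\delta=O(n^{-1/2})$ nonrandom. By (10),

$$\frac1n\sum_{i\notin\Lambda_l}\hat H_l(Z_i;\theta)=\frac1n\sum_{i\notin\Lambda_l}\{H(Z_i)-\delta I_*\}+o_p(n^{-1/2}).$$

The right side is $O_p(n^{-1/2})$. By (9), replacing $\hat I_l(\theta)$ by $I_*$ in (13) therefore costs $o_p(n^{-1/2})$. When the two halves are added, δ cancels, and so $R_n(\theta)=o_p(1)$.

Apply this to the nonrandom sequences $\theta_{nj}=n^{-1/2}(\lfloor n^{1/2}\beta\rfloor+j)$, $j\in\mathbb Z$. For $\gamma>0$ and a positive integer $k$,

$$P\{|R_n(\bar\beta_n)|>\gamma\}\le P\{n^{1/2}|\bar\beta_n-\theta_{n0}|>k\}+\sum_{|j|\le k}P\{|R_n(\theta_{nj})|>\gamma\}.$$

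Let $n\to\infty$ and then $k\to\infty$. Theorem 2 gives $R_n(\bar\beta_n)=o_p(1)$. The remaining assertions follow from the central limit theorem and Theorem 1. □

**Remark 2.** BZ assume $n^{1/2}a_n^{-4}r_n^2\to0$, which is stronger than our last bandwidth condition. In view of Remark 1, Theorem 4 contains their Theorem 6.

**Remark 3.** We have normalized the half-sample density estimator by $1/m$. Keeping the factor $1/n$ from formula (18) of BZ amounts to replacing the additive constant $a$ in (6) by $an/m\in[a,3a]$. Lemma 4.2 and its proof hold unchanged, so Theorem 4 covers both conventions.

**Remark 4.** The expansion also gives the regularity of $\hat\beta_n$. Consider a submodel that is differentiable in quadratic mean, in which β has derivative $\dot\beta$ and the score has the usual form

$$\{\dot\beta W+\dot\eta(X)\}\varphi(\varepsilon)+s_1(W,X)+s_2(\varepsilon)$$

with square integrable terms. Since $E(V\mid X)=0$ and $E\varphi(\varepsilon)=0$, the covariance of this score with $H/I_*$ is $\dot\beta$. By Le Cam's third lemma, $\hat\beta_n$ is regular along the submodel.

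## APPENDIX

**Proof of Lemma 4.2.** (a) The logistic density satisfies $K_0'(u)=-K_0(u)\tanh(u/2)$ and $K_0''=K_0(1-6K_0)$, with $0<K_0\le1/4$. Hence $|\ell'|\le\ell/a$ and $|\ell''|\le\ell/a^2$. It follows that $|g_F'|\le g_F/a$ and $|g_F''|\le g_F/a^2$. Since $\varphi_F'=\varphi_F^2-g_F''/g_F$, the first two bounds follow.

For $k=0,1$, integration by parts gives

$$|g_F^{(k)}(t)-g_G^{(k)}(t)|=\Big|\int\ell^{(k+1)}(t-s)\{F(s)-G(s)\}\,ds\Big|\le a^{-k-1}\|F-G\|_\infty.$$

The third bound now follows from $g_F\ge a$ and the identity

$$\varphi_F-\varphi_G=\frac{(g_G'-g_F')+\varphi_G\,(g_G-g_F)}{g_F}.$$

(b) For $p\in L^2(G)$, define $Q_ap=\{\ell*(pg)\}/g_G$, where $*$ denotes convolution. Since $g_G'=\ell*g'=-\ell*(\varphi g)$, we have $\varphi_G=Q_a\varphi$.

Because $g'$ is bounded, $g\le\ell*g+Ca\le Cg_G$. By the Cauchy–Schwarz inequality,

$$(Q_ap)^2g\le\frac{(\ell*g)\,g}{g_G^2}\;\ell*(p^2g)\le C\,\ell*(p^2g).$$

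Integrating gives $\int(Q_ap)^2g\le C\int p^2g$. Thus the linear operators $Q_a$ are bounded on $L^2(G)$, uniformly in $a$.

If $p$ is bounded and continuous, then $|Q_ap|\le\|p\|_\infty$, and $Q_ap\to p$ pointwise on $\{g>0\}$ as $a\to0$. By dominated convergence, $Q_ap\to p$ in $L^2(G)$. Such functions are dense in $L^2(G)$, so the uniform bound extends the convergence to every $p\in L^2(G)$, and in particular to $p=\varphi$. □
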